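# Every Level Set Counts: Tight Regret Bounds for Global Optimization with an Unknown Lipschitz Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing an expensive black-box Lipschitz function is difficult, especially when its Lipschitz constant is unknown. The ECP algorithm of Fourati et al. (2025a) guarantees regret of order $n^{-1/d}$ after $n$ calls in dimension $d$, whatever the function. We introduce *Stratified Optimistic Search* (SOS), which needs neither the constant nor the budget, and bound its regret in terms of the volumes of the level sets of the objective. For every profile of these volumes, every accuracy and every failure probability below $1/4$, we determine the minimax number of calls up to constant factors. This number can be polynomially smaller than what ECP or any deterministic method needs. SOS attains it up to an overhead for the unknown constant, and we show that this overhead is optimal. As a consequence, on **every** fixed Lipschitz function, SOS almost surely has regret at most $n^{-4/d+o(1)}$ along a sequence of budgets. The exponent $4/d$ is the best possible, while ECP and deterministic algorithms can guarantee only $1/d$.

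## 1 Introduction

Global optimization seeks the maximum of a function that may have many local optima and can be accessed only through costly evaluations. Lipschitz continuity is a mild assumption under which finitely many evaluations give a guarantee. The Lipschitz constant $k$, however, is rarely available.

Fourati et al. (2025a) address this setting with *Every Call is Precious* (ECP). It filters uniform proposals through a Lipschitz test whose slope grows geometrically. Their main result (Theorem 3 there) states that, with probability at least $1-\delta$,

$$
\mathcal R_{\mathrm{ECP},f}(n)\le k\,\mathrm{diam}(\mathcal X)\left(\frac{i^\star\ln(1/\delta)}{n}\right)^{1/d},\tag{1}
$$

where $i^\star$ is the first round in which the slope reaches $k$. The order $n^{-1/d}$ cannot be improved in the worst case (Bull, 2011). But the worst-case function is a narrow spike that changes with $n$, so (1) leaves open how fast a given function can be optimized.

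We answer this question by combining two mechanisms. Optimistic refinement discards poor regions, and random sampling hits a good region long before a grid is certain to meet it. Our contributions are the following.

(1) We introduce SOS and prove a regret bound that adapts to each Lipschitz function, with no assumption on its shape (Theorem 1). SOS also satisfies (1) with $i^\star$ replaced by $2$.

(2) We prove a matching lower bound for every level-set profile, with no logarithmic gap and with the correct dependence on the confidence (Theorem 2). We also determine the price of not knowing $k$ (Theorem 3).

(3) We show that the best exponent attainable on every fixed Lipschitz function, along a sequence of budgets, is exactly $4/d$. For ECP and for deterministic algorithms it is at most $1/d$ (Theorem 4).

## 2 Related Works

Pure Random Search (PRS) satisfies (1) with $i^\star=1$. LIPO and AdaLIPO (Malherbe and Vayatis, 2017) add an acceptance test with a known or estimated constant. ECP and its faster successor ECPv2 (Fourati et al., 2025b) use a growing slope instead. Both have guarantees of order $n^{-1/d}$.

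For known $k$, the classical deterministic methods are the Piyavskii–Shubert algorithm, analyzed by Hansen et al. (1991) and Bouttier et al. (2020), and DOO (Perevozchikov, 1990; Munos, 2011). They reach accuracy $\eta$ in a number of calls of order $k^d\int(\max f-f+\eta)^{-d}$. Bachoc et al. (2021) showed that this integral nearly characterizes the cost of *certifying* accuracy $\eta$ when $k$ exceeds the best Lipschitz constant. Zhao (2026) removed their logarithmic gap and extended the lower bound to randomized algorithms. Regret requires no certificate, and we show that it is governed by a smaller integral.

For unknown smoothness, DIRECT (Jones et al., 1993), SOO (Munos, 2011) and SequOOL (Bartlett et al., 2019) refine several scales at once. SequOOL recovers the rates of DOO up to logarithmic factors in the budget. Horn (2006) obtained the optimal rate $n^{-2/d}$, without knowing $k$, on a class defined by an upper bound on level-set volumes. The gain proved here uses lower bounds on these volumes as well.

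The closest precedent for that gain is a remark of Malherbe and Vayatis (2017). They state that LIPO has rate $n^{-\kappa^2/(d(\kappa-1))}$, up to logarithms, when $\max f-f(x)$ is bounded above and below by multiples of $\|x-x^\star\|_2^\kappa$. This is the exponent of our Corollary 1 at $\alpha=d/\kappa$, and for such single peaks it is theirs. Our upper bound covers all Lipschitz functions and gives that rate without logarithms. We know of no earlier counterpart to Theorems 2 and 3 or to the exponent $4/d$ in Theorem 4.

Several of our tools are borrowed. The score of a cell comes from DOO, and trying many slopes comes from DIRECT. Random sampling inside refined cells appears in nested partitions (Shi and Ólafsson, 2000), and sharing a budget by summable weights goes back to Levin (1973). Nested bumps are used in the lower bounds of Kleinberg et al. (2008), and hidden cones in those of Zhao (2026), among others.

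## 3 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be convex and compact with non-empty interior. Write $D$ for its diameter and $\mu$ for the uniform probability measure on it. Let $\mathrm{Lip}(k)$ be the set of functions on $\mathcal X$ that are $k$-Lipschitz in the Euclidean norm. An algorithm $A$, possibly randomized, chooses $x_1,x_2,\dots$ sequentially and observes the exact values of $f$. Its regret is

$$
\mathcal R_{A,f}(n)=\max_{\mathcal X}f-\max_{t\le n}f(x_t).
$$

The algorithm is *anytime* if its choices do not depend on $n$. For a non-constant $f\in\mathrm{Lip}(k)$, set

$$
K=kD,\qquad G_f=\max f-f,\qquad \Delta=\max f-\min f\in(0,K].
$$

**Definition 1 (Profile and Steepness).** The *profile* of $f$ is $V_f(s)=\mu(G_f\le s)$. Its *steepness* is $\Lambda=1+\lfloor\log_2(K/\Delta)\rfloor$.

**Definition 2 (Complexity).** For $M>0$, let

$$
H_f(M)=\int_{\mathcal X}\min\{M,(K/G_f)^d\}\,d\mu=\int_0^M V_f(Kz^{-1/d})\,dz.
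$$

For $\eta\in(0,K]$ and $\delta\in[0,1)$, with $\ln(e/0)=\infty$, let

$$
M_f(\eta,\delta)=\min\left\{\Big(\frac K\eta\Big)^d,\ \frac{\ln(e/\delta)}{V_f(\eta)}\right\},\qquad \mathcal H_f(\eta,\delta)=H_f\big(M_f(\eta,\delta)\big).
$$

These quantities depend on $k$, which may be any valid Lipschitz constant. Up to constants, $\mathcal H_f(\eta,0)$ is the classical integral of Section 2. Allowing a probability of failure lowers the level at which the integrand is truncated. Directly from the definition,

$$
\mathcal H_f(\eta,\delta)\le\min\left\{\frac{\ln(e/\delta)}{V_f(\eta)},\ \ \mathcal H_f(\eta,0),\ \ \ln\frac e\delta+\int_{G_f>\eta}\Big(\frac K{G_f}\Big)^d d\mu\right\}.
$$

The first term is the cost of PRS. The other two correspond to the bounds for DOO with and without a certificate. The left side can be polynomially smaller than all three.

## 4 Stratified Optimistic Search (SOS)

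SOS uses one partition of $\mathcal X$ at each scale. The partitions need not be nested. All proofs are in Appendix A.

**Lemma 1 (Partitions).** *There are finite measurable partitions $\mathcal Q_0=\{\mathcal X\},\mathcal Q_1,\dots$ of $\mathcal X$ such that every $Q\in\mathcal Q_j$ satisfies*

$$
\mathrm{diam}(Q)\le D2^{-j},\qquad 4^{-d}2^{-jd}\le\mu(Q)\le2^{-jd}.
$$

On a box, one can take the dyadic partitions. A member $Q$ of $\mathcal Q_j$ is a *cell* of depth $j(Q)=j$. Its *children* are the cells of depth $j+1$ that meet it.

Each cell carries an independent uniform point $x_Q\in Q$, and to *sample* $Q$ is to evaluate $f(x_Q)$. A cell is *active* if it has been sampled and has an unsampled child. A deepest sampled cell is always active. SOS uses two kinds of steps, each costing one call, with ties broken in a fixed order.

- A *covering step* samples an unsampled child of an active cell of least depth.
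- An *optimistic step with slope $\varepsilon$* samples an unsampled child of an active cell maximizing the score $f(x_Q)+\varepsilon D2^{-j(Q)}$.

> **Algorithm 1: SOS**
>
> **Input:** $\mathcal X$, $f$, and weights $w_1,w_2,\dots\ge0$ with $\sum_i w_i\le1$. By default, $w_i=1/(i(i+1))$.
>
> Odd-numbered calls evaluate independent uniform points of $\mathcal X$. Even-numbered calls execute the following.
>
> 1. Sample the cell $\mathcal X$.
> 2. For each epoch $m=1,2,\dots$:
>    - Make $2^m$ covering steps.
>    - Set $\widehat\Delta$ to the largest minus the smallest value of the sampled cells.
>    - For $i=1,\dots,m$, make $\lceil2^m(w_i+1/m)\rceil$ optimistic steps with slope $2^{i+3}\widehat\Delta/D$.
>
> **Output:** at any time, the best point evaluated.

Unlike ECP, SOS returns to small slopes in every epoch. The uniform calls serve only to give the constant $2$ in Theorem 1(b).

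## 5 Theoretical Analysis

We first study the two kinds of steps and the running time. We then bound the regret and prove that the bound is optimal.

### 5.1 Refinement Analysis

**Lemma 2 (Covering).** *After at least $2\cdot4^d2^{ld}$ covering steps, every cell of depth $l$ has been sampled.*

Fix $f,\eta,\delta$, and let $J\ge0$ be the least integer with $2^{Jd}\ge M_f(\eta,\delta)$. We call the search *resolved* once every cell of depth $J$ that meets $\mathcal X_\eta=\{G_f\le\eta\}$ has been sampled. These cells may be much wider than $\eta/k$, but their random points compensate for this.

**Lemma 3 (Hitting).** *With probability at least $1-\delta$, some cell $Q$ of depth $J$ has $x_Q\in\mathcal X_\eta$. On this event, a resolved search has regret at most $\eta$.*

**Proposition 1 (Cost of a Good Slope).** *From any state in which the cell $\mathcal X$ has been sampled, $\lceil2\cdot140^d\,\mathcal H_f(\eta,\delta)\rceil$ optimistic steps with a slope in $[4k,16k]$ resolve the search.*

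### 5.2 Computational Complexity

**Proposition 2 (Running Time).** *On a box with dyadic partitions, the first $n$ calls of SOS require $O(n(d+\log n))$ arithmetic operations and uniform draws.*

### 5.3 Regret Analysis

**Theorem 1 (Regret Upper Bound).** *Let $f\in\mathrm{Lip}(k)$ be non-constant and let $n\ge2$.*

*(a) Let $\eta\in(0,K]$ and $\delta\in[0,1)$. Then $\mathcal R_{\mathrm{SOS},f}(n)\le\eta$ with probability at least $1-\delta$, provided that*

$$
n\left(w_\Lambda+\frac1{\log_2n}\right)\ge64\cdot140^d\,\mathcal H_f(\eta,\delta).\tag{2}
$$

*With the default weights, it suffices that*

$$
n\ge64\cdot140^d\,\min\{\Lambda(\Lambda+1),\log_2n\}\;\mathcal H_f(\eta,\delta).
$$

*(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal R_{\mathrm{SOS},f}(n)\le kD\,\min\left\{\Big(\frac{2\ln(1/\delta)}n\Big)^{1/d},\ 8\Big(\frac{64}n\Big)^{1/d}\right\}.
$$

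Part (b) is elementary. It is at least as strong as (1) when $i^\star\ge2$, and within a factor $2^{1/d}$ of it otherwise. The main improvement is part (a). No sharper analysis of ECP could give it, because the growing slope eventually makes its test ineffective.

**Proposition 3 (ECP Is Eventually No Faster than PRS).** *Run ECP with fixed hyperparameters on a Lipschitz function with $V_f(0)=0$. There is an almost surely positive random variable $Z$ such that, for all $n$ and $\eta>0$,*

$$
\mathbb P\big(\mathcal R_{\mathrm{ECP},f}(n)\le\eta<Z\big)\le2nV_f(\eta).
$$

The growth factor $\max\{1+1/(nd),\tau\}$ recommended for ECP equals $\tau$ for large $n$, so that choice is covered too.

### 5.4 Optimality Analysis

For $C\ge1$, consider the functions whose profile is comparable to that of $f$:

$$
[f]_C=\{g\in\mathrm{Lip}(Ck):\ C^{-1}V_f(s)\le V_g(s)\le CV_f(s)\ \text{for all }s>0\}.
$$

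**Theorem 2 (Lower Bound for Every Profile).** *There is a constant $C$, depending only on $\mathcal X$, with the following property. Let $f\in\mathrm{Lip}(k)$ be non-constant, $\eta\in(0,K]$, $\delta\in[0,1/4)$, and*

$$
1\le n\le\frac{\mathcal H_f(\eta,\delta)}{512\cdot4^d}.
$$

*For every algorithm $A$, even one that knows $f,k,\eta,\delta$ and $n$, some $g\in[f]_C$ satisfies $\mathbb P(\mathcal R_{A,g}(n)>\eta)>\delta$.*

Conversely, a non-constant $g\in[f]_C$, taken with constant $Ck$, has $M_g\le C^dM_f$. A change of variables then gives $\mathcal H_g\le C^{d+1}\mathcal H_f$. By Lemma 3 and Proposition 1 with slope $4Ck$, **the minimax number of calls on $[f]_C$ is $\Theta(\mathcal H_f(\eta,\delta))$**, with constants depending only on $\mathcal X$. For deterministic algorithms it is $\Theta(\mathcal H_f(\eta,0))$, since the points $x_Q$ may be fixed arbitrarily when $\delta=0$.

**Corollary 1 (Power Profiles).** *Let $0<\alpha\le d$ and $a\ge1$. Consider the $f\in\mathrm{Lip}(k)$ with $a^{-1}s^\alpha\le V_f(Ks)\le as^\alpha$ for $s\in(0,1]$. There is $c=c(a,\alpha,d)$ such that SOS with default weights satisfies the following. If $\alpha=d$, its regret is at most $cKe^{-n/c}$. If $\alpha<d$, then with probability at least $1-\delta$,*

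$$
\mathcal R_{\mathrm{SOS},f}(n)\le cK\min\left\{n^{-\frac1{d-\alpha}},\ \big(\ln(e/\delta)\big)^{\frac1\alpha}\,n^{-\frac d{\alpha(d-\alpha)}}\right\}.\tag{3}
$$

*For $\delta<1/4$ and $a$ large enough in terms of $\mathcal X$ and $\alpha$, no algorithm improves (3) on this class by more than a constant factor.*

| Method | Needs $k$ | Regret, $0<\alpha<d$ | $\alpha=d/2$ |
|---|---|---|---|
| PRS, ECP | no | $n^{-1/\alpha}$ | $n^{-2/d}$ |
| DOO, Piyavskii–Shubert | yes | $n^{-1/(d-\alpha)}$ | $n^{-2/d}$ |
| SequOOL (up to logarithms) | no | $n^{-1/(d-\alpha)}$ | $n^{-2/d}$ |
| **SOS** | no | $n^{-d/(\alpha(d-\alpha))}$ | $n^{-4/d}$ |
| Lower bound, all algorithms | – | $n^{-d/(\alpha(d-\alpha))}$ | $n^{-4/d}$ |

*Table 1: Orders of regret on the class of Corollary 1, at fixed confidence.*

Condition (2) contains an overhead for not knowing $k$. It is bounded for each fixed function and at most logarithmic in general. The next result shows that the constraint on the weights is necessary.

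**Theorem 3 (Price of the Unknown Constant).** *Fix $n$, an algorithm $A$, and numbers $w_i\in[0,1]$. Suppose that for all $k$, all non-constant $f\in\mathrm{Lip}(k)$ and all $\eta\in(0,K]$,*

$$
nw_\Lambda\ge\mathcal H_f(\eta,0)\quad\Longrightarrow\quad\mathbb P(\mathcal R_{A,f}(n)\le\eta)\ge1/2.
$$

*Then $\sum_{1\le i\le(\log_2n)/d}w_i\le C'$, where $C'$ depends only on $\mathcal X$. In particular, an overhead $1/w_i$ that does not depend on $i$ must be $\Omega(\log n)$.*

Finally, we hold the function fixed and let the budget grow. For an anytime algorithm, define

$$
\gamma(A,f)=\limsup_{n\to\infty}\frac{\ln(1/\mathcal R_{A,f}(n))}{\ln n},\qquad\text{with }\ln(1/0)=\infty.
$$

**Theorem 4 (Optimal Exponent on a Fixed Function).**

*(a) With default weights, $\gamma(\mathrm{SOS},f)\ge4/d$ almost surely, for every Lipschitz $f$.*

*(b) For every anytime algorithm $A$, some Lipschitz $f$ has $\gamma(A,f)\le4/d$ almost surely.*

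*(c) If $A$ is a deterministic anytime algorithm, or ECP with fixed hyperparameters, some Lipschitz $f$ has $\gamma(A,f)\le1/d$ almost surely.*

The upper limit is essential. With a lower limit, no anytime algorithm guarantees more than $1/d$ (Appendix A.12), and SOS attains this by Theorem 1(b).

## 6 Discussion

The constant $140^d$ has not been optimized. It affects no exponent, but it makes Theorem 1(a) uninformative at very small budgets. We report no experiments and make no claim about practical performance against ECP. On domains other than boxes, we bound only the number of calls.

Theorem 2 gives optimality among functions with comparable profiles. A function with additional structure can be easier. For example, SequOOL converges almost exponentially on a non-degenerate quadratic peak. Alternating its calls with those of SOS retains both guarantees at twice the budget.

## 7 Conclusion

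Up to constants, the volumes of the level sets determine the minimax cost of Lipschitz optimization at every accuracy and every failure probability below $1/4$. SOS attains this cost with the optimal overhead for an unknown Lipschitz constant. It raises the exponent guaranteed on every fixed function, along a sequence of budgets, from $1/d$ to the optimal $4/d$.

## Appendix A: Missing Proofs

### A.1 Preliminaries

**Basic inequalities.** Let $x^\star$ maximize $f$. For $0\le s\le K$, the set $x^\star+(s/K)(\mathcal X-x^\star)$ lies in $\{G_f\le s\}$. Hence

$$
V_f(s)\ge(s/K)^d.\tag{4}
$$

The function $H_f$ is non-decreasing and concave, and it vanishes at $0$. Since also $G_f\le\Delta$, we have for $c\ge1$

$$
H_f(cM)\le cH_f(M),\qquad\min\{M,(K/\Delta)^d\}\le H_f(M)\le M.\tag{5}
$$

For $M=M_f(\eta,\delta)$, inequality (4) gives

$$
1\le MV_f(\eta)\le\ln(e/\delta).\tag{6}
$$

In particular, $M\ge1$ and $\mathcal H_f(\eta,\delta)\ge1$.

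**Nested cubes.** The *core* of an axis-parallel cube $Q$ with center $z$ and side $\ell$ is the concentric cube of side $\ell/2$. The function

$$
\phi_Q(x)=\min\{1,(2-4\|x-z\|_\infty/\ell)_+\}
$$

is $(4/\ell)$-Lipschitz. It equals $1$ on the core and vanishes outside the interior of $Q$.

Let $\ell_0>\ell_1>\cdots$ be powers of two. The single *node* of level $0$ is a cube of side $\ell_0$ in $\mathcal X$. For $u\ge1$, the *slots* of level $u$ are the half-open cubes of side $\ell_u$ that tile the cores of the nodes of level $u-1$. Some of these slots are declared nodes of level $u$. Let $N_u$ and $S_u$ count the nodes and slots of level $u$, so that $S_u=N_{u-1}(\ell_{u-1}/(2\ell_u))^d$. Define

$$
\Phi_u=2\ell_0-\sum_{v<u}2(\ell_v-\ell_{v+1})\sum_{Q\text{ node of level }v}\phi_Q .
$$

We use the following properties.

- $\Phi_u$ is $8$-Lipschitz. Indeed, each term is $8$-Lipschitz and varies only between the boundary of its node and the core, and these regions have disjoint interiors.
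- $\Phi_u$ depends only on the nodes of levels less than $u$. It satisfies $\Phi_u\ge2\ell_u$, with equality on the slots of level $u$.
- For $u'>u$, we have $\Phi_{u'}=\Phi_u$ outside the nodes of level $u$.

If every level has a node, the uniform limit $\Phi_\infty$ is $8$-Lipschitz and has minimum $0$. It also satisfies the last property.

### A.2 Proof of Lemma 1

For $j\ge1$, take a maximal subset of $\mathcal X$ with pairwise distances greater than $D2^{-j-1}$. Form its Voronoi partition, breaking ties in a fixed order. Each part has diameter at most $D2^{-j}$. The part with center $z$ contains $z+2^{-j-2}(\mathcal X-z)$, which has measure $v=4^{-d}2^{-jd}$.

Cut each part $P$ by parallel hyperplanes into $\lfloor\mu(P)/v\rfloor$ pieces of equal measure. Each piece has measure in $[v,2v)$, as required. $\square$

### A.3 Proof of Lemma 2

We start with an observation.

$(\ast)$ *If the depth-$l$ cell containing $x$ is unsampled, then $x$ lies in an active cell of depth less than $l$.*

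Indeed, the cells containing $x$ form a sequence in which each is a child of the previous one. The cell of depth $0$ is sampled, so the predecessor of the first unsampled cell is active.

Thus, while some cell of depth $l$ is unsampled, each covering step samples a new cell of depth between $1$ and $l$. There are at most $4^d\sum_{h=1}^l2^{hd}<2\cdot4^d2^{ld}$ such cells. $\square$

### A.4 Proof of Lemma 3

Regard all the points $x_Q$ as drawn in advance. If $M_f(\eta,\delta)=(K/\eta)^d$, then $K2^{-J}\le\eta$, so the depth-$J$ cell containing a maximizer lies in $\mathcal X_\eta$.

Otherwise $2^{Jd}V_f(\eta)\ge\ln(e/\delta)$. The probability that all the points of depth $J$ miss $\mathcal X_\eta$ is then

$$
\prod_{Q\in\mathcal Q_J}\left(1-\frac{\mu(Q\cap\mathcal X_\eta)}{\mu(Q)}\right)\le\exp\big(-2^{Jd}V_f(\eta)\big)\le\delta .
$$

Finally, a cell with $x_Q\in\mathcal X_\eta$ meets $\mathcal X_\eta$, so a resolved search has sampled it. $\square$

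### A.5 Proof of Proposition 1

Write $M=M_f(\eta,\delta)$ and $\sigma=\varepsilon D\in[4K,16K]$. Suppose the search is unresolved. By $(\ast)$, some active cell $Q$ of depth $j<J$ meets $\mathcal X_\eta$. The minimality of $J$ gives

$$
\eta\le KM^{-1/d}<K2^{1-J}\le K2^{-j}.
$$

Hence $G_f(x_Q)<2K2^{-j}$, and the score of $Q$ is strictly greater than

$$
\max f+(\sigma-2K)2^{-j}\ \ge\ \max f+\sigma2^{-J}.
$$

The selected cell $Q'$, of depth $j'$, scores at least as much, so

$$
\sigma2^{-j'}-G_f(x_{Q'})>\sigma2^{-J}.
$$

It follows that $j'<J$ and $G_f(x_{Q'})<16K2^{-j'}$. The child that is sampled has depth $h=j'+1\le J$ and meets $Q'$. Throughout this child,

$$
G_f\le(32+2+1)K2^{-h}=35K2^{-h}.
$$

By Lemma 1, the number of cells of depths $1\le h\le J$ with this property is at most

$$
4^d\sum_{h=1}^J2^{hd}V_f(35K2^{-h})\le2\cdot4^d\int_0^{2^{Jd}}V_f(35Kz^{-1/d})\,dz=2\cdot140^dH_f\big(2^{Jd}/35^d\big).
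$$

The inequality compares the $h$-th term with the integral over $(2^{(h-1)d},2^{hd}]$, an interval of length at least $2^{hd}/2$. Since $2^{Jd}<2^dM$, the count is at most $2\cdot140^dH_f(M)$.

In any unresolved state, the next step samples a new cell from this collection. The search is therefore resolved after the stated number of steps. $\square$

### A.6 Proof of Proposition 2

A dyadic cell has a single parent, so a counter in each cell identifies its next unsampled child. Epoch $m$ consists of $m+1$ blocks of steps, and within each block the active cells are ordered by a fixed key. There are $O(2^m)$ sampled cells. Building a heap at the start of a block costs $O(2^m)$, and each step then costs $O(d+m)$.

Epoch $m$ thus costs $O(2^m(d+m))$. The last epoch started satisfies $2^{m-1}\le n$, and summing over the epochs gives the claim. $\square$

### A.7 Proof of Theorem 1

Epoch $m$ has at most $2^m+2\cdot2^m+m\le4\cdot2^m$ steps. Counting the uniform calls, it ends by call $16\cdot2^m$. For $n\ge32$, epoch $m=\lfloor\log_2(n/16)\rfloor$ is therefore completed, and

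$$
2^m>n/32,\qquad 1\le m\le\log_2n.\tag{7}
$$

(a) Write $\mathcal H=\mathcal H_f(\eta,\delta)$ and $M=M_f(\eta,\delta)$. The bracket in (2) is at most $2$. Hence $n\ge32\cdot140^d\mathcal H$, so (7) applies and $2^m>140^d\mathcal H$.

Let $l=\min\{J,\Lambda+2\}$. Since $K<2^\Lambda\Delta\le2K$, inequality (5) gives

$$
2^{ld}\le8^d\min\{M,(K/\Delta)^d\}\le8^d\mathcal H.
$$

Thus $2^m\ge2\cdot4^d2^{ld}$. By Lemma 2, all cells of depth $l$ have been sampled after the covering steps of epoch $m$. If $l=J$, the search is resolved.

Otherwise $l=\Lambda+2$, and $f$ varies by less than $\Delta/4$ on each cell of depth $l$. Hence $\Delta/2\le\widehat\Delta\le\Delta$. Also $2^\Lambda\le2^{ld}\le2^m$, so the epoch contains the block $i=\Lambda$. Its slope $2^{\Lambda+3}\widehat\Delta/D$ lies in $[4k,16k]$. By (2) and (7), its length is at least

$$
2^m(w_\Lambda+1/m)\ge2\cdot140^d\mathcal H .
$$

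By Proposition 1, this block resolves the search.

The argument holds for every realization of the points $x_Q$, so Lemma 3 proves (a).

(b) At least $n/2$ calls are uniform. For $\eta\le K$, by (4), they all miss $\mathcal X_\eta$ with probability at most $\exp(-\frac n2(\eta/K)^d)$. Since the regret never exceeds $K$, this gives the first bound.

The second bound exceeds $K$ if $n<64\cdot4^d$. Otherwise, let $l\ge0$ be the largest integer with $2^l\le(n/64)^{1/d}/4$. By (7) and Lemma 2, all cells of depth $l$ are sampled. The regret is then surely at most $K2^{-l}\le8K(64/n)^{1/d}$. $\square$

### A.8 Proof of Proposition 3

After $t$ calls, ECP draws independent uniform proposals $x$ until one satisfies

$$
\min_{i\le t}\big(f(x_i)+\varepsilon\|x-x_i\|_2\big)\ge\max_{i\le t}f(x_i).
$$

Its current slope $\varepsilon$ is at least $\varepsilon_1\tau^{t-1}$, where $\varepsilon_1>0$ and $\tau>1$ are hyperparameters. A rejected proposal therefore lies within distance $\Delta/(\varepsilon_1\tau^{t-1})$ of one of $t$ points. For all $t$ at least some deterministic $t_0\ge1$, these balls have total measure at most $1/2$.

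In each such round, an $i$-th proposal is drawn with probability at most $2^{1-i}$. The accepted point thus lies in $\mathcal X_\eta$ with probability at most $2V_f(\eta)$.

Set $Z=\mathcal R_{\mathrm{ECP},f}(t_0)$. Almost surely no proposal is a maximizer, so $Z>0$. A union bound over the later calls finishes the proof. $\square$

### A.9 Proof of Theorem 2

Rescale the values so that $K=1$. Rescale the space so that $\mathcal X$ contains two disjoint unit cubes $U$ and $U'$. Below, $\asymp$ hides constants depending only on $\mathcal X$. In particular $k\asymp1$, and volume is comparable to $\mu$.

Write $V=V_f$, $M=M_f(\eta,\delta)$ and $\mathcal H=H_f(M)$. Let $r$ be the power of two with $M^{-1/d}\le r<2M^{-1/d}$. Since $\eta^{-d}\ge M\ge\mathcal H\ge512\cdot4^d$, we have $\eta\le r\le1/2$.

**Step 1: a random family of nested cubes.** Set $\theta=2^{-d-4}$ and $\ell_0=1$. Given $\ell_{u-1}>r$, let $\ell_u$ be the largest power of two $\ell\in[r,\ell_{u-1}/2]$ with $V(\ell)<\theta V(\ell_{u-1})$. If there is none, set $\ell_u=r$. Stop at the index $p$ with $\ell_p=r$. Then

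$$
V(\ell_u)<\theta V(\ell_{u-1})\quad(1\le u<p),\qquad V(2\ell_u)\ge\theta V(\ell_{u-1})\quad(1\le u\le p).\tag{8}
$$

For $0\le u<p$, put $N_u=\lfloor V(\ell_u)\ell_u^{-d}\rfloor$. Then $N_0=1$, and $N_u\ge1$ by (4). Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and then (8), we get

$$
S_u\ge2^{-d-1}V(\ell_{u-1})\ell_u^{-d}\quad(1\le u\le p),\qquad N_u\le S_u/8\quad(1\le u<p).\tag{9}
$$

Take $U$ as the node of level $0$. Successively, for $1\le u<p$, choose the nodes of level $u$ as a uniformly random set of $N_u$ slots. Level $p$ has slots but no nodes. By (5) and (9),

$$
\mathcal H\le2^dH_f(r^{-d})\le2^d\Big(1+\sum_{u=1}^pV(\ell_{u-1})\ell_u^{-d}\Big)\le4^{d+1}\sum_{u=1}^pS_u .
$$

Consequently,

$$
n\le\frac1{128}\sum_{u=1}^pS_u.\tag{10}
$$

Let $q=\lceil\theta V(\eta)r^{-d}\rceil$ and $v=V(\eta)/q$. By (6), $V(\eta)r^{-d}>2^{-d}$, so $v\asymp r^d$. By (6) and (9),

$$
q-1<\min\{S_p/8,\ \ln(e/\delta)/32\}.\tag{11}
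$$

Choose distinct slots $T_1,\dots,T_q$ of level $p$ uniformly at random. We call them the *targets*.

**Step 2: the function.** For $t\in[0,1]$, let $\psi(t)=\min\{s\ge0:V(s)\ge t^d\}$. Thus $\psi(t)\le s$ if and only if $t^d\le V(s)$.

We claim that $\psi$ is $2$-Lipschitz on $[0,1/2]$. Take $0\le t<t'\le1/2$, and put $\lambda=2(t'-t)$ and $E=\{G_f\le\psi(t)\}$. On $(1-\lambda)E+\lambda\mathcal X$ we have $G_f\le\psi(t)+\lambda$. By the Brunn–Minkowski inequality, this set has measure at least $((1-\lambda)t+\lambda)^d\ge(t')^d$. Hence $\psi(t')\le\psi(t)+\lambda$, which proves the claim.

Let $\bar\psi$ equal $\psi$ on $[0,1/2]$ and continue linearly with slope $4$. Then $\bar\psi(0)=0$ and $\bar\psi(1)\ge2$. For $0<s<2$,

$$
\{t\ge0:\bar\psi(t)\le s\}=[0,\rho(s)],\qquad\rho(s)\le1,\qquad\rho(s)^d\asymp V(s).\tag{12}
$$

Indeed, $\rho(s)=V(s)^{1/d}$ if $s<\psi(1/2)$. Otherwise both numbers lie in $[1/2,1]$.

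By right-continuity, choose $\eta'\in(\eta,2r]$ with $V(\eta')\le2V(\eta)$. Define $\widetilde G=\Phi_p$ outside $U'$. On $U'$, whose center we call $y$, define

$$
\widetilde G(x)=\min\big\{2,\max\{\eta',\bar\psi(2\|x-y\|_\infty)\}\big\}.
$$

Then $\widetilde G>\eta$ everywhere. Let $G=\widetilde G$ outside the targets. On $T_i$, let

$$
G=2r(1-\phi_{T_i})+b_i\phi_{T_i},
$$

where, with $z$ the center of $T_1$,

$$
b_1(x)=\min\{\eta,\bar\psi(\|x-z\|_\infty)\},\qquad b_i=\psi\big((iv)^{1/d}\big)\le\eta\quad(2\le i\le q).
$$

The pieces agree on their boundaries and are $12$-Lipschitz, so $G$ is $12$-Lipschitz. Its minimum is $G(z)=0$. We take $g=-G$.

**Step 3: $g$ has the required profile.** On $T_i$ we have $G\ge b_i$, with equality on the core. We estimate the volume of $\{G\le s\}$ in four ranges.

- If $0<s<\eta$, only the targets contribute. By (12), $T_1$ contributes $\asymp\min\{v,V(s)\}$. For $i\ge2$, $T_i$ contributes $\asymp v$ if $iv\le V(s)$, and nothing otherwise. Since $V(s)\le qv$, the total is $\asymp V(s)$.
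- If $\eta\le s<\eta'$, again only the targets contribute. The total is $\asymp qv=V(\eta)\asymp V(s)$.
- If $\eta'\le s<2$, then $U'$ contributes $\rho(s)^d\asymp V(s)$, and it remains to bound the contribution of $U$ from above. If $s<2r$, it is at most $qr^d\asymp V(\eta)\le V(s)$. Otherwise $2\ell_{u+1}\le s<2\ell_u$ for some $u<p$. Then $\{G\le s\}\cap U$ lies in the nodes of level $u$. Their volume is at most $V(\ell_u)\le V(s)/\theta$, by (8).
- If $s\ge2$, both profiles equal $1$.

Thus every realization of $g$ belongs to $[f]_C$ for some $C=C(\mathcal X)$.

**Step 4: few slots of the last level are visited.** Fix the internal randomness of $A$, and run it for $n$ calls on $-\widetilde G$. Let $Y_u$ be the number of slots of level $u$ that contain a queried point, and let $X_u$ be the number of nodes among them. A slot that is not a node contains no further slots, so each query lies in at most one such slot. Therefore

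$$
\sum_{u=1}^p(Y_u-X_u)\le n.\tag{13}
$$

For the analysis, mark one uniformly random slot of level $p$. The probability that it is visited is $\beta=\mathbb E[Y_p]/S_p$.

Fix $u$ and condition on the nodes of levels less than $u$. The *content* of a slot of level $u$ records whether it is a node, the relative positions of all nodes inside it, and the relative position of the mark if it contains the mark. The $S_u$ contents are exchangeable, because permuting these slots by translations preserves the law of the construction.

List the slots of level $u$ in order of first visit, followed by the unvisited ones in a fixed order. The value $\widetilde G(x)$ depends only on the conditioning and on the content of the slot containing $x$, if there is one. Hence the first $i-1$ contents in the list determine both the location of the $i$-th slot and the event $\{Y_u\ge i\}$. Given the revealed contents, the others remain exchangeable. By induction on $i$, the listed contents have the same joint law as the contents in a fixed order. This has two consequences.

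First, the position $I$ in the list of the slot containing the mark is uniform on $\{1,\dots,S_u\}$. Visiting the marked slot requires $Y_u\ge I$. Since $\mathbb P(I\le\beta S_u/2)\le\beta/2$, we have $\mathbb P(Y_u>\beta S_u/2)\ge\beta/2$. Thus

$$
\mathbb E[Y_u]\ge\beta^2S_u/4.\tag{14}
$$

Second, let $u<p$ and $i\le S_u/2$. Given the previous contents, the $i$-th listed slot is a node with probability at most $N_u/(S_u-i+1)\le1/4$. The expected number of nodes among the first $\min\{Y_u,\lfloor S_u/2\rfloor\}$ slots is therefore at most $\mathbb E[Y_u]/4$. When $Y_u\le S_u/2$, this number is $X_u$. When $Y_u>S_u/2$, we have $X_u\le S_u/8<Y_u/4$. Together these give

$$
\mathbb E[X_u]\le\mathbb E[Y_u]/2.\tag{15}
$$

This also holds for $u=p$, since $X_p=0$.

Combining (10) and (13)–(15),

$$
\frac{\beta^2}4\sum_uS_u\le\sum_u\mathbb E[Y_u]\le2n\le\frac1{64}\sum_uS_u .
$$

So $\beta\le1/4$, and Markov's inequality gives $\mathbb P(Y_p\le S_p/2)\ge1/2$.

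**Step 5: all targets are missed.** The run on $-\widetilde G$ does not depend on the choice of targets. Given the nodes, if $Y_p\le S_p/2$, then by (11) this run misses all targets with probability at least

$$
\prod_{i=0}^{q-1}\frac{S_p/2-i}{S_p-i}\ge\frac12\Big(\frac38\Big)^{q-1}\ge\frac12e^{-(q-1)}.
$$

In that case the run on $g$ is identical, and its regret exceeds $\eta$. The failure probability, averaged over $g$ and the internal randomness of $A$, is therefore at least $\frac14e^{-(q-1)}$.

If $q=1$, this exceeds $\delta$ by assumption. If $q\ge2$, then (11) gives $\delta<e^{1-32(q-1)}<\frac14e^{-(q-1)}$. Hence some realization of $g$ has failure probability greater than $\delta$. $\square$

### A.10 Proof of Corollary 1

Since $1=V_f(\Delta)\le a(\Delta/K)^\alpha$, the steepness is bounded in terms of $a$ and $\alpha$. Theorem 1(a) thus requires only that $n$ be at least a constant times $\mathcal H_f(\eta,\delta)$.

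For $\alpha=d$, we have $\mathcal H_f(\eta,0)\le1+ad\ln(K/\eta)$, which gives the exponential bound. For $\alpha<d$, integration gives $H_f(M)\asymp M^{1-\alpha/d}$ for $M\ge1$. Therefore

$$
\mathcal H_f(\eta,\delta)\asymp\Big(\min\big\{(K/\eta)^d,\ \ln(e/\delta)(K/\eta)^\alpha\big\}\Big)^{1-\alpha/d},\tag{16}
$$

with constants depending on $a,\alpha,d$. Solving for $\eta$ gives (3). If the solution exceeds $K$, the bound is trivial.

For the lower bound, let $C$ be as in Theorem 2, put $\kappa=d/\alpha$, and fix $x_0\in\mathcal X$. The function

$$
f_0(x)=-\frac K{C\kappa}\Big(\frac{\|x-x_0\|_2}D\Big)^\kappa
$$

belongs to $\mathrm{Lip}(k/C)$ and has $V_{f_0}(Ks)\asymp s^\alpha$ on $(0,1]$. Taken with the constant $k/C$, it satisfies (16) for $\eta\le K/C$, with constants depending on $\mathcal X$ and $\alpha$. For large $a$, the set $[f_0]_C$ is contained in the class. Apply Theorem 2 with $\eta$ a sufficiently small constant multiple of the right side of (3). $\square$

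### A.11 Proof of Theorem 3

Translate and rescale so that $[-1,1]^d\subset\mathcal X$. Choose an integer $i_0\ge1$ with $2^{i_0-1}\ge D$. Let $F(x)=\min\{1,\|x\|_\infty^2\}$, which is $2$-Lipschitz in the sup norm. For $j\ge1$, let $n_j$ be the expected number of calls that $A$, run on $-F$, makes in the shell

$$
P_j=\{2^{-j-1}<\|x\|_\infty<2^{-j}\}.
$$

The shells are disjoint, so $\sum_jn_j\le n$. Constants below depend only on $\mathcal X$.

Fix $i\ge i_0+3$ and $j\ge1$, and put $L=2^{i-i_0}\ge8$ and $s=4^{-j}$. The closure of $P_j$ is tiled by $\asymp2^{(i+j)d}$ cubes of side $8s/L$. For a tile with center $y$, set

$$
f_y(x)=\max\{-F(x),\ s-L\|x-y\|_\infty\}.
$$

If $f_y(x)>-F(x)$, then $L\|x-y\|_\infty<s+F(x)\le2s+2\|x-y\|_\infty$. Thus $f_y=-F$ outside the interior of the tile.

The function $f_y$ has maximum $s$ and range $\Delta=1+s$. The number $k=2^{i-1}\Delta/D\ge L$ is a Lipschitz constant for it, and this choice gives $\Lambda=i$. With $\eta=s/2$, we have $\max\{G_{f_y},\eta\}\ge(s+F)/4$ everywhere. Since $\int_{\mathbb R^d}(s+\|x\|_\infty^2)^{-d}dx\asymp s^{-d/2}$, it follows that

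$$
\mathcal H_{f_y}(\eta,0)\le(4K)^d\int_{\mathcal X}(s+F)^{-d}d\mu\le c_12^{(i+j)d}.
$$

Suppose $nw_i\ge c_12^{(i+j)d}$. All $\eta$-optimal points of $f_y$ lie in the interior of its tile, so the run on $f_y$ enters that interior with probability at least $1/2$. The runs on $f_y$ and $-F$ agree until this happens, so the same is true of the run on $-F$. Summing over the tiles gives

$$
nw_i\ge c_12^{(i+j)d}\quad\Longrightarrow\quad n_j\ge c_22^{(i+j)d}.\tag{17}
$$

Let $\mathcal I$ be the finite set of $i\ge i_0+3$ with $nw_i\ge c_12^{(i+1)d}$. For $i\in\mathcal I$, let $j(i)$ be the largest $j$ satisfying the premise of (17). Then $nw_i<c_12^d2^{(i+j(i))d}$. For each $j$, sum this geometric bound over the indices with $j(i)=j$, and apply (17) to the largest of them:

$$
\sum_{i\in\mathcal I:\ j(i)=j}nw_i\le\frac{c_12^{d+1}}{c_2}\,n_j .
$$

Hence $\sum_{i\in\mathcal I}w_i\le c_12^{d+1}/c_2$.

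The indices $i<i_0+3$ contribute at most $i_0+2$. The remaining indices with $2^{id}\le n$ contribute at most $\sum_{i:\,2^{id}\le n}c_12^{(i+1)d}/n\le c_12^{d+1}$. $\square$

### A.12 Proof of Theorem 4

(a) The claim is trivial for constant $f$. Otherwise, normalize $K=1$ and set

$$
\alpha=\liminf_{s\downarrow0}\frac{\ln V_f(s)}{\ln s}.
$$

By (4), $\alpha\in[0,d]$. Fix $\xi>0$. For all small $s$ we have $V_f(s)\le s^{\alpha-\xi}$, so $H_f(M)=O(M^{(d-\alpha+\xi)/d})$ for $M\ge1$.

There are also numbers $0<\eta_l\le2^{-l}$ with $V_f(\eta_l)\ge\eta_l^{\alpha+\xi}$. Taking $\delta=\eta_l$ gives

$$
M_f(\eta_l,\eta_l)\le\eta_l^{-\alpha-\xi}\ln(e/\eta_l).
$$

Put $b=(\alpha+2\xi)(d-\alpha+\xi)/d$ and $n_l=\lceil\eta_l^{-b}\rceil$. Then $\mathcal H_f(\eta_l,\eta_l)=o(n_l)$, so (2) holds for large $l$. By the Borel–Cantelli lemma, almost surely $\mathcal R_{\mathrm{SOS},f}(n_l)\le\eta_l$ for all large $l$. Hence $\gamma(\mathrm{SOS},f)\ge1/b$ almost surely.

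As $\xi\downarrow0$ along a sequence, $b$ tends to $\alpha(d-\alpha)/d\le d/4$. This proves (a).

(b) Rescale so that $\mathcal X$ contains a unit cube. Use nested cubes with $\ell_u=2^{-2^u}$ and a single node at each level, chosen uniformly among the slots. Then $S_{u+1}=(2\ell_u)^{-d}$. Let $f=-\Phi_\infty$ and $n_u=\lfloor S_{u+1}/u^2\rfloor$, so that $\ln n_u\sim d\ln(1/\ell_u)$.

The runs on $f$ and on $-\Phi_{u+1}$ agree until they enter the node of level $u+1$. The second run does not depend on which slot is that node. The node is therefore entered within $n_u$ calls with probability at most $n_u/S_{u+1}\le u^{-2}$. By the Borel–Cantelli lemma, almost surely

$$
\mathcal R_{A,f}(n_u)\ge2\ell_{u+1}\quad\text{for all large }u.\tag{18}
$$

By Fubini's theorem, some fixed realization of $f$ satisfies (18) almost surely. For large $u$ and $n_{u-1}<n\le n_u$,

$$
\mathcal R_{A,f}(n)\ge2\ell_{u+1}=2\ell_{u-1}^4\ge n^{-4/d-o(1)}.
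$$

This proves (b).

The same construction with $\ell_u=2^{-(u+1)!}$ also satisfies (18), now with $\ln n_u\sim d\ln(1/\ell_{u+1})$. This proves the claim about the lower limit made after Theorem 4.

(c) Let $A$ be deterministic. Use nested cubes with $\ell_u=2^{-u^2}$. Given the levels less than $u$, run $A$ on $-\Phi_u$ for $n_u=\lfloor S_u/2\rfloor$ calls, and declare every unvisited slot of level $u$ a node. Then $N_u\ge S_u/2$, and induction gives

$$
2^{-(d+1)u}\le S_u\ell_u^d\le1 .
$$

Thus $\ln n_u\sim d\ln(1/\ell_u)\sim d\ln(1/\ell_{u+1})$.

Let $f=-\Phi_\infty$. It agrees with $-\Phi_u$ outside the nodes of level $u$, so the first $n_u$ calls on the two functions coincide. Hence $\mathcal R_{A,f}(n_u)\ge2\ell_u$. For large $n$, take the least $u$ with $n\le n_u$. Then $n>n_{u-1}$, and $\mathcal R_{A,f}(n)\ge2\ell_u\ge n^{-1/d-o(1)}$.

For ECP, take $f(x)=-\|x-x_0\|_2$ with $x_0\in\mathcal X$, so that $V_f(\eta)=O(\eta^d)$. Fix $\xi>0$, and apply Proposition 3 with $n=2^l$ and $\eta=2^{-l(1+\xi)/d}$. The resulting probabilities are summable, and $Z>0$ almost surely. Hence, almost surely,

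$$
\mathcal R_{\mathrm{ECP},f}(2^l)>2^{-l(1+\xi)/d}\quad\text{for all large }l.
$$

Since the regret is non-increasing in $n$, we get $\gamma(\mathrm{ECP},f)\le(1+\xi)/d$. Letting $\xi\downarrow0$ along a sequence completes the proof. $\square$
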